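# Sign Recovery for Attention Lasso with Softmax Forest Weights in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attention lasso fits one lasso per query, weighting the training data by a softmax of random forest proximities. The guarantee of Craig, Chatterjee and Tibshirani (2025) covers hard weights from one tree, independent features, an additive signal, and $p\log n=o(n)$. We prove support and sign recovery for the softmax forest weights, with the trees and the lasso fitted to the same sample. The dimension may be nearly exponential in $n$, the signal may have jumps and interactions, and the features may be dependent, with no irrepresentable condition. With $s$ active features, the neighborhood size sufficient for sign recovery falls from $n^{2/3}(p\log n)^{1/3}$ to $n^{2/(s+2)}\{\log(np)\}^{s/(s+2)}$. For bagged trees with leaf size $k$, we find a sharp threshold for the inverse temperature at $(1+2/s)\log(n/k)$. In the original model, hard attention attains excess risk of order $\{\log(np)/n\}^{3/(s+3)}$.

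## 1 Introduction

Suppose that $y=|x_1|+|x_2|+\text{noise}$, and that thousands of other features are recorded, some of them correlated with $x_1$ and $x_2$. For a new point, we want to know which features move the response, and in which direction. One linear model cannot tell us, because the answer changes from quadrant to quadrant.

The attention lasso of Craig, Chatterjee and Tibshirani (2025), hereafter CCT, answers this question locally. It grows a forest, turns the forest's proximities into weights by a softmax, and fits a weighted lasso for the query. The main theorem of CCT treats a simplified version, in which equal weights are placed on one CART node holding at least $\ell$ points. It assumes mutually independent features, uniform active features, and a continuous additive piecewise affine signal. It requires $p\log n=o(n)$, and it recovers signs when $\ell\gtrsim n^{2/3}(p\log n)^{1/3}$. CCT leave softmax forest weights and dependent designs open.

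This paper makes five contributions.

1. We prove local support and sign recovery for softmax forest weights, allowing bootstrap resampling and random feature subsets (Theorem 4.2).
2. We replace the complexity $p\log n$ by $\log(np)$. Without the bootstrap, $\log p=o(n)$ is enough.
3. We allow jumps, interactions and dependent features, including Gaussian designs that violate the irrepresentable condition.
4. For the estimator of CCT, we lower the exponent of the sufficient neighborhood size from $2/3$ to $2/(s+2)$ and obtain a faster risk bound (Theorem 4.3).
5. We show that the conditions on the temperature and the penalty are sharp for a fixed number of bagged trees. In particular, temperature one does not give sign recovery (Theorem 4.4).

Section 2 defines the procedure and Section 3 reviews earlier work. Section 4 states the results and Section 5 discusses them. The proofs are in Appendix A.

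## 2 Attention lasso with forest weights

We observe $(X_i,Y_i)_{i=1}^n$ with $X_i\in\mathbb R^p$, and a query $x$.

**Algorithm 1.**

1. **Grow $B$ trees.** Each uses the full sample, a random subsample of at least $c_0n$ points, or a bootstrap sample of size $n$. Here $c_0>0$ is fixed. A node whose count, with multiplicity, exceeds $k$ is split. Draw $\mathrm{mtry}$ features uniformly at random and take their best squared-error split with two nonempty children, breaking ties in a fixed order. If they offer no such split, draw again.
2. **Compute the weights.** Let $A_b(x)$ be the deepest node of tree $b$ that contains $x$ and has count at least $\ell$. For an inverse temperature $\alpha\in[1,\infty]$, put
$$K(x')=\exp\Big\{-\frac\alpha B\sum_{b=1}^B\mathbf 1\{x'\notin A_b(x)\}\Big\},\qquad W_i=\frac{K(X_i)}{\sum_{i'}K(X_{i'})}.$$
3. **Fit the local model.** With $\sigma_j$ the $W$-weighted standard deviation of feature $j$, minimize
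$$\frac12\sum_iW_i(Y_i-\beta_0-X_i^\top\beta)^2+\tau\sum_j\sigma_j|\beta_j|.$$
Return the slopes $\widehat\beta(x)$ and the prediction $\widehat f(x)$. Features with $\sigma_j=0$ get slope zero. If all $K(X_i)$ vanish, return zero.

For $\ell=1$, the weights are the softmax of the usual proximities at temperature $1/\alpha$. For $\alpha=\infty$, $K$ is the indicator of $\bigcap_bA_b(x)$. In that case we also allow *range scaling*, where $\sigma_j$ is the range of feature $j$ over the selected points and the query. *Hard attention* means $B=1$, the full sample, $\mathrm{mtry}=p$ and $\alpha=\infty$. With range scaling, it is the procedure analyzed by CCT.

**Remark 2.1** (*One size parameter*). If $k<\ell-1$, raising $k$ to $\ell-1$ changes no $A_b(x)$. We therefore assume $\ell\le k+1$. Then $A_b(x)$ is the leaf of $x$ or its parent.

**Remark 2.2** (*Complexity*). We put $a_n=\log(npB)$, or $a_n=\log(npB)\log(nB)$ when the bootstrap is used.

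## 3 Related work

### 3.1 Greedy trees

Chi et al. (2022) introduced the sufficient impurity decrease (SID) condition and a depth-by-depth analysis that allows random feature subsets. Mazumder and Wang (2023) sharpened it for CART, and CCT used it to localize neighborhoods. Lemma A.4 follows this line under a weaker condition. Uniform bounds over nodes at logarithmic cost in $p$ go back to Wager and Walther (2015).

Xu, Cai and Tan (2026) obtain pointwise rates for the leaf averages of one tree, under SID and further structural conditions. They use the principle that splits above the noise floor are reliable, as we do. Bettinger, Portier and Saumard (2026) show the importance of bounded aspect ratios for local averaging and enforce them by constraining the splits. In our model, unconstrained CART produces such cells (Lemma A.6).

### 3.2 Local regression and local selection

Bloniarz et al. (2016) and Friedberg et al. (2021) analyze forest-weighted local linear fits, using separate observations to choose the splits. Vuk, Ihlo and Behr (2025) recover local signed features from forest paths in a model of Boolean threshold interactions.

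Bertin and Lecué (2008) observed that localization can make the irrepresentable condition hold. Their kernel is local in all coordinates, which limits $p$ to order $\log n$. We use the same effect while localizing only the active coordinates. Our lasso step is the primal–dual argument of Zhao and Yu (2006) and Wainwright (2009), in the form used by CCT. The representation of softmax weights in Lemma A.7 is in the spirit of the random partition kernels of Davies and Ghahramani (2014).

## 4 Theory

**Data model.** The observations are i.i.d., with $Y=f(X)+\xi$ and $\mathbb E[e^{t\xi}\mid X]\le e^{v^2t^2/2}$ for all $t$. The query is an independent draw from the law $\mu$ of $X$. For an active set $S$ of size $s$, write $U=X_S$, $Z=X_{S^c}$ and $u=x_S$. We assume $f(X)=F(U)$, where $U$ takes values in a fixed box $\mathcal U\subseteq\mathbb R^s$, possibly unbounded. The norm $\|\cdot\|$ is the maximum norm, and $Q(u,r)=\{u'\in\mathcal U:\|u'-u\|\le r\}$.

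A subscript $A$ denotes conditioning on $X\in A$. If a coordinate threshold splits a rectangle $A$ into $G$ and $G'$, its gain is
$$\Delta(A,G)=\mu(G)(\mathbb E_Gf-\mathbb E_Af)^2+\mu(G')(\mathbb E_{G'}f-\mathbb E_Af)^2.$$
Put $\Gamma(A)=\sup_G\{\Delta(A,G)/\mu(A)\}^{1/2}$.

The model may change with $n$. The positive constants $s,v,\lambda,L,J$, a positive function $\psi$, and a nondecreasing function $\nu$ with $\nu(0+)=0$ do not.

- **(A1)** *Design.* Given $Z=z$, $U$ has a density $q(\cdot\mid z)$ on $\mathcal U$ with $|q(u\mid z)-q(u'\mid z)|\le\nu(\|u-u'\|)$. Every box $R=\prod_jR_j\subseteq\mathcal U$ satisfies $\mathbb P(U\in R\mid Z)\le L\prod_j\min(|R_j|,1)$. Also $\mathbb E\|U\|^4\le L$.
- **(A2)** *Signal.* Call $u$ *$r$-interior* if $F$ is affine on $Q(u,r)$, with all $s$ slopes of magnitude in $[\lambda,L]$. Then $\mathbb P(U\text{ is not }r\text{-interior})\le\nu(r)$. Also $|F(u)|\le L(1+\|u\|)$.
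- **(A3)** *Visible variation.* For each $\varepsilon>0$, a rectangle with $\operatorname{Var}_Af\ge\varepsilon$ and $\mathbb E_A\|U\|^4\le1/\varepsilon$ has $\Gamma(A)>\psi(\varepsilon)$.

Some results use one more assumption.

- **(A4)** *Additive model.* $\mathcal U$ is a unit cube, $U$ is independent of $Z$, and $q\ge1/L$. Moreover $F(u)=\sum_jg_j(u_j)$, where each $g_j$ is continuous with at most $J$ affine pieces, whose slopes have magnitude in $[\lambda,L]$.

Let $\beta(x)\in\mathbb R^p$ be the local slope vector, which vanishes off $S$.

After a change of units, the model of CCT satisfies all four assumptions, with $q\equiv1$. In (A1) the joint law of the inactive features is arbitrary. It covers every Gaussian design with $\mathbb E\|U\|^2$ bounded and $\operatorname{Cov}(U\mid Z)\succeq cI$. Assumption (A2) permits jumps and oblique boundaries between pieces. Assumption (A3) excludes pure interactions, which no single split detects.

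**Proposition 4.1.** *Under (A1) and (A2), each of the following implies (A3).*

1. *SID holds: $\Gamma(A)^2\ge c\operatorname{Var}_Af$ for all rectangles, with $c>0$ fixed.*
2. *$F=\sum_jg_j(u_j)$, and each $g_j$ has total variation at most $L(1+t)$ on $[-t,t]$ for all $t>0$.*
3. *$|F|\le L$, $F$ is nondecreasing or nonincreasing in each coordinate, and $Z$ and the coordinates of $U$ are independent.*

Write $h=(k/n)^{1/s}$, $m=\min(\alpha,B)$ and $t_n=\log(n/k)$. The symbol $\ll$ means that a ratio tends to zero. We consider three settings, each with an effective sample size $N_n$, an effective width $r_n$, and an error term $e_n$.

| Setting | Conditions | $N_n$ | $r_n$ | $e_n$ |
|---|---|---|---|---|
| I | $B$ fixed, $\mathrm{mtry}=p$ | $k$ | $h$ | $a_n+ne^{-\alpha}$ |
| II | $B$ arbitrary, $\mathrm{mtry}=p$, (A4), $m\le1/h$ | $k/m^s$ | $h/m$ | $a_n+ne^{-\alpha}$ |
| III | $B$ fixed, $\mathrm{mtry}\ge c_0p$, $\ell=1$ | $nr_n^B$ | $k/(nt_n)$ | $a_nt_n+ne^{-\alpha/B}$ |

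**Theorem 4.2** (Softmax forest weights). *Assume (A1)–(A3), $k=o(n)$, and one of the three settings. Suppose that*
$$e_n/N_n\ll\tau^2\ll r_n^2.\tag{1}$$
*Then:*

1. *with probability tending to one, $f$ is given by the query's affine formula throughout $\bigcup_bA_b(x)$;*
2. *with probability tending to one, the fit is unique, $\operatorname{supp}\widehat\beta(x)=S$, and $\operatorname{sgn}\widehat\beta(x)=\operatorname{sgn}\beta(x)$;*
3. *$|\widehat f(x)-f(x)|=O_P(\tau)$ and $\|\widehat\beta(x)-\beta(x)\|=O_P(\tau/r_n)$.*

*If $|f|\le M$ for a fixed $M$, the prediction clipped to $[-M,M]$ has mean squared error for $f$ tending to zero.*

In every setting, (1) can be met whenever $a_n=o(n)$: let $k/n\to0$ slowly and take $\alpha$ to be a large multiple of $t_n$. In Setting I, a penalty satisfying (1) exists exactly when
$$k\gg n^{2/(s+2)}a_n^{s/(s+2)}\qquad\text{and}\qquad\alpha-(1+2/s)\log(n/k)\to\infty.\tag{2}$$

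**Theorem 4.3** (Rates for hard attention). *Assume (A1), (A2) and (A4). Use hard attention with range scaling and $\tau=c_\tau\sqrt{a_n/N_A}$, where $a_n=\log(np)$, $N_A$ is the count of the neighborhood, and $c_\tau$ is a large enough constant. There are constants $C_0,C$ such that, if*
$$C_0\,n^{2/(s+2)}a_n^{s/(s+2)}\le k<n,$$
*the following hold with probability at least $1-n^{-2}$:*

1. *$\operatorname{supp}\widehat\beta(x)\subseteq S$ for every query;*
2. *$\operatorname{sgn}\widehat\beta(x)=\operatorname{sgn}\beta(x)$ outside a set of queries of mass at most $C(k/n)^{1/s}$;*
3. *$\|\widehat f-f\|_{L^2(\mu)}^2\le C\{a_n/k+(k/n)^{3/s}\}$, without clipping.*

*If $a_n=o(n)$, the choice $k\asymp n^{3/(s+3)}a_n^{s/(s+3)}$ gives the rate $\{\log(np)/n\}^{3/(s+3)}$.*

For comparison, when $f$ is not affine the integrated bound of CCT is no smaller in order than $(p\log n/n)^{1/(8s)}$.

**Theorem 4.4** (Sharpness). *Let $U$ be uniform on $[-\frac12,\frac12]^s$, $Z$ standard Gaussian, and $\xi$ a random sign, all independent. Let $F(u)=\sum_j|u_j|$, $\mathrm{mtry}=p$ and $k=o(n)$, and scale by standard deviations.*

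1. *Let $B$ be arbitrary and suppose $a_nm^s\ll kh^2\ll ne^{-\alpha}$. With probability at least $2^{-s-1}-o(1)$, no $\tau\ge0$ gives the correct signs. If also $ne^{-\alpha}\ll k/m^s$, this probability is at least $\frac12-o(1)$, although the weight outside the query's piece tends to zero in probability.*
2. *Use hard attention, with $p\ge n$, $a_n\ll kh^2$ and a deterministic penalty. There are $c,C>0$ such that the probability of correct signs tends to zero if $\tau\le c\sqrt{a_n/k}$ or $\tau\ge Ch$.*

The condition $kh^2\ll ne^{-\alpha}$ says that $\alpha-(1+2/s)\log(n/k)\to-\infty$. For fixed $B$, the temperature threshold in (2) is therefore exact up to a bounded additive term.

## 5 Discussion

The temperature threshold has a simple origin. A point that shares no leaf with the query still has unnormalized weight $e^{-\alpha}$. Such points contribute about $ne^{-\alpha}$ to the weighted sum of squares of an active feature, while nearby points contribute about $kh^2$. The slopes are local only when the second quantity dominates. Concentrating the total weight near the query is a weaker requirement, and Theorem 4.4 shows that it is not enough.

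Localization can help even when the signal is linear. Take Zhao and Yu's (2006) example $X_3=\frac23X_1+\frac23X_2+\frac13G$, with $X_1,X_2,G$ independent standard normals and $f=2X_1+3X_2$. The irrepresentable condition fails, and the global lasso is not sign consistent. Theorem 4.2 still applies, because within a small cell $X_3$ carries almost no information about the position of $(X_1,X_2)$.

## Appendix A. Proofs

### A.1 Overview and notation

The argument has three stages. First, each tree brings most queries into a small node at bounded depth. Second, below that node, CART with all features on offer cuts only long active sides, so the leaves are comparable to cubes. Third, softmax weights are mixtures of rectangle indicators, so uniform bounds over rectangles apply to them.

We write a rectangle as $A=R\times H$, with active part $R\subseteq\mathcal U$ and inactive part $H$. Its *order* is the number of inactive coordinates it restricts. Put $q_H(u)=\mathbb E[q(u\mid Z)\mid Z\in H]$. This density inherits the modulus and the box bound in (A1). For a split into $G,G'$ with $\pi=\mathbb P_A(G)$,
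$$\frac{\Delta(A,G)}{\mu(A)}=\pi(1-\pi)(\mathbb E_Gf-\mathbb E_{G'}f)^2=\frac{\operatorname{Cov}_A(f,\mathbf 1_G)^2}{\pi(1-\pi)}=|\operatorname{Cov}_A(f,\mathbf 1_G)|\,|\mathbb E_Gf-\mathbb E_{G'}f|.\tag{3}$$
A repeated feature draw is counted as a split of gain zero whose only child is the node itself. Constants $c,C$ depend only on the fixed model parameters unless stated otherwise.

Some bootstrap multiplicity reaches $j$ with probability at most $nB/j!$. Hence all are at most $\log(nB)$ with probability tending to one. We condition on the resampling and assume this bound. Let $P_w$ denote any of $B+1$ empirical measures: the ordinary one $P_n$, or that of a tree's sample. Its weights satisfy $\max_iw_i\log(npB)\le Ca_n/n$. In all applications $k$ is at least the largest multiplicity, so every leaf has count at most $k$. Put $\gamma_d=\sqrt{da_n/n}$.

### A.2 Proof of Proposition 4.1

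Case 1 is immediate. Case 2 uses the total variation argument of Klusowski and Tian (2024). With $\pi_j(t)=\mathbb P_A(U_j>t)$, identity (3) gives
$$\operatorname{Var}_Af=\sum_j\int\operatorname{Cov}_A(f,\mathbf 1\{U_j>t\})\,dg_j(t)\le\Gamma(A)\sum_j\int\sqrt{\pi_j(1-\pi_j)}\,|dg_j|.\tag{4}$$
If $\mathbb E_A\|U\|^4\le1/\varepsilon$, the square root is at most $\min(1,\varepsilon^{-1/2}t^{-2})$. The integrals are then bounded in terms of $\varepsilon$ and $L$.

Case 3 uses the link between influence and correlation for monotone functions, as in Blanc, Lange and Tan (2020). The active coordinates are independent under $\mathbb P_A$. Let $\epsilon_j$ be the sign of $U_j$ minus its $\mathbb P_A$-median, and let $F_j$ be $F$ with $U_j$ set to that median. Monotonicity gives $\mathbb E_A|F-F_j|=|\mathbb E_AF\epsilon_j|$, which is at most $\Gamma(A)$ by (3). The Efron–Stein inequality gives $\operatorname{Var}_Af\le\sum_j\mathbb E_A(F-F_j)^2\le2Ls\,\Gamma(A)$. ∎

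### A.3 Uniform bounds

**Lemma A.1.** *On an event $\mathcal E_n$ of probability at least $1-n^{-2}$, the following hold for every $P_w$, every $d\ge1$, every rectangle $G$ of order at most $d$, and every affine function $\varphi$ of one coordinate:*
$$|P_w(G)-\mu(G)|\le C\{\gamma_d\sqrt{\mu(G)}+\gamma_d^2\},\qquad\big|\sqrt{P_w(G)}-\sqrt{\mu(G)}\big|\le C\gamma_d,\tag{5}$$
$$|P_w[\mathbf 1_G\varphi\xi]|\le C\gamma_d\,(P_w[\mathbf 1_G\varphi^2])^{1/2}.\tag{6}$$
*The bounds (5) also hold for all sets $G\cap\{f>t\}$.*

*Proof.* Enlarging the probability space, write each coordinate of $(X,f(X))$ as a nondecreasing function of a uniform variable. Each set in question is then a rectangle restricting at most $d+s+1$ of these variables. Round its endpoints inward and outward to multiples of $1/n$. The two resulting brackets differ in mass by at most $2(d+s+1)/n\le C\gamma_d^2$, and there are at most $(np)^{Cd}$ brackets.

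For each bracket $G^\circ$, Bernstein's inequality gives
$$|P_w(G^\circ)-\mathbb P(G^\circ)|\le\{2\mathbb P(G^\circ)y\max_iw_i\}^{1/2}+y\max_iw_i$$
except with probability $2e^{-y}$. Take $y=C'd\log(npB)$ and sum over brackets, measures and $d$. This proves the first bound in (5). The second follows by treating $\mu(G)\le\gamma_d^2$ and $\mu(G)>\gamma_d^2$ separately.

For (6), condition on the covariates. The rectangles select at most $(np)^{Cd}$ subsets of the sample. For a given subset and coordinate, the vectors $(\sqrt{w_i}\,\varphi(X_i))_{X_i\in G}$ form a space of dimension at most two. The inner product of $(\sqrt{w_i}\,\xi_i)$ with a unit vector is sub-Gaussian with variance proxy $v^2\max_iw_i$. A union bound over orthonormal bases of these spaces finishes the proof. ∎

Let $\widehat\Delta$ be the gain computed from $P_w$ and $Y$. It is zero if a child is empty. The next lemma adapts the square-root comparison of CCT; see also Xu, Cai and Tan (2026).

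**Lemma A.2.** *On $\mathcal E_n$, if $A$ has order less than $d$ and $f$ oscillates by at most $y$ on $A$, every split satisfies*
$$\big|\widehat\Delta(A,G)^{1/2}-\Delta(A,G)^{1/2}\big|\le C(1+y)\gamma_d.$$
*If $d$ is fixed and $a_n=o(n)$, then for each tree the left side is $o_P(1)$ uniformly over all rectangles of order less than $d$.*

*Proof.* Let $g$ be $f$ clipped to an interval of length $y$, and compute the gains with $g$ in place of $f$. For $G$ of order at most $d$, let $\bar g_G=\mathbb E_Gg$, taking any value in the interval if $\mu(G)=0$. Let $\widehat g_G$ be the $P_w$-mean of $g+\xi$ on $G$. We claim that
$$\sqrt{P_w(G)}\,|\widehat g_G-\bar g_G|\le C(1+y)\gamma_d.$$
The noise contribution is bounded by (6). If $P_w(G)\le\gamma_d^2$, the signal contribution is at most $y\gamma_d$. Otherwise $\mu(G)\le CP_w(G)$, and integrating (5) over the level sets of $f$ gives $|P_w[\mathbf 1_G(g-\bar g_G)]|\le Cy\gamma_d\sqrt{P_w(G)}$. This proves the claim.

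The square roots of the gains are the Euclidean norms of the vectors $\sqrt{P_w(G)}(\widehat g_G-\widehat g_A)$ and $\sqrt{\mu(G)}(\bar g_G-\bar g_A)$, indexed by the children. By the claim for $G$ and $A$, and by (5), their entries differ by at most $C(1+y)\gamma_d$. This proves the first assertion.

The square root of a gain is a seminorm of the response, bounded by its $L^2$ norm. Clipping $f$ to $[-y,y]$ thus costs at most $\|f-g\|_{L^2(\mu)}+\|f-g\|_{L^2(P_w)}=O_P(1/y)$, since $\mathbb Ef^4\le C$. Take $y=\gamma_d^{-1/2}$. ∎

### A.4 Reaching a small node

**Lemma A.3.** *For each $\varepsilon>0$ there is $q_0>0$ with the following property. Given finitely many rectangles, any two nested or disjoint, the set of $x$ lying in some member $R\times H$ with $q_H(u)<q_0$ has mass at most $\varepsilon$.*

*Proof.* Discard null rectangles and fix $u$. Among members with $u\in R$ and $q_H(u)<q_0$, the maximal sets $H$ are disjoint. The integral of $q(u\mid z)$ over their union, against the law of $Z$, is $\sum_H\mathbb P(Z\in H)q_H(u)\le q_0$. Integrating over $\|u\|\le y$ bounds the mass by $q_0(2y)^s+L/y^4$. Choose $y$ and then $q_0$. ∎

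We also use an elementary fact: among $M$ sets, those of mass below $\varepsilon/M$ have total mass at most $\varepsilon$.

**Lemma A.4.** *Assume (A1)–(A3), $a_n+k=o(n)$ and $\mathrm{mtry}\ge c_0p$. For all $\varepsilon,r>0$ there is $D$ such that the following holds for large $n$. Each tree has a deterministic depth $d<D$ at which, with probability at least $1-\varepsilon$, the query lies in an internal node $R\times H$ with $R\subseteq Q(u,r)$.*

*Proof.* It suffices to obtain failure probability $C\varepsilon$. Take $q_0$ from Lemma A.3. Decrease $r$ so that $r\le1$ and $\nu(r)\le\min(\varepsilon,q_0/2)$. Choose
$$0<\varepsilon_1<\min\{\varepsilon/L,\ q_0\lambda^2r^{s+2}/(72L)\}.$$
Call an internal node *rich* if $\operatorname{Var}_Af\ge\varepsilon_1$ and $\mathbb E_A\|U\|^4\le1/\varepsilon_1$.

Let $\delta_n=o_P(1)$ be the uniform error in Lemma A.2 for order less than $D$. Condition on a sample with $\delta_n^2\le2^{-D}$. A rich node has a split of gain at least $\psi^2\mu(A)$, where $\psi=\psi(\varepsilon_1)$. Its coordinate is offered with conditional probability at least $c_0$. In that case the chosen split $\widehat G$ has $\Delta(A,\widehat G)^{1/2}\ge\psi\sqrt{\mu(A)}-2\delta_n$, so
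$$\psi^2\mu(A)\le2\Delta(A,\widehat G)+8\delta_n^2.$$
The gains in a tree sum to at most $\operatorname{Var}f$. The expected total mass of rich nodes at depths below $D$ is therefore at most $(2\operatorname{Var}f+8)/(c_0\psi^2)$. For large $D$, there is thus a depth $d<D$ at which the query is in a rich node with probability at most $\varepsilon+o(1)$.

Stop the tree at depth $d$ and let $A=R\times H$ be the query's cell. Outside a further probability $4\varepsilon$,
$$\mu(A)\ge\varepsilon2^{-D},\qquad\mathbb E_A\|U\|^4\le1/\varepsilon_1,\qquad q_H(u)\ge q_0,\qquad u\text{ is }r\text{-interior}.$$
On $\mathcal E_n$, (5) shows that the count of $A$ exceeds $k$ for large $n$. So $A$ is internal and has depth $d$. It is not rich, and hence $\operatorname{Var}_Af<\varepsilon_1$.

Suppose $R\not\subseteq Q(u,r)$, and put $R'=R\cap Q(u,r)$. Some side of $R'$ has length at least $r$, and $|R'_j|\ge r\min(|R_j|,1)$ for all $j$. On $R'$, $q_H$ lies between $q_H(u)/2$ and $3q_H(u)/2$. It follows that $\mathbb P_A(U\in R')\ge q_0r^s/(2L)$ and $\operatorname{Var}_{R'\times H}f\ge\lambda^2r^2/36$. Their product is a lower bound for $\operatorname{Var}_Af$ and exceeds $\varepsilon_1$, a contradiction. ∎

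### A.5 The shape of the leaves

Let $\eta\le1/2$ be a small constant, fixed in the next proof. Call $A_0=R_0\times H$ *regular* in either of two cases:

- **(a)** $R_0\subseteq Q(u,r)$ for some $r\le1/2$ and some $r$-interior $u$ with $\nu(r)<\eta\,q_H(u)$;
- **(b)** (A4) holds and $A_0$ is the root.

In both cases the sides of $R_0$ are at most one. On $R_0$, $F$ is $L$-Lipschitz in each coordinate and $q_H$ varies by a factor of at most $\max(3,L^2)$.

**Lemma A.5.** *There are $c_1,c_2>0$ with the following property. Let $R_0\times H$ be regular, let $A=R\times H$ have positive mass with $R\subseteq R_0$, and let $\omega$ be the longest side of $R$.*

1. *Some split has $\Delta^{1/2}\ge4c_1\omega\sqrt{\mu(A)}$. In case (a), the midpoint split of a longest side does.*
2. *A split on an inactive feature, or on a side shorter than $c_2\omega$, has $\Delta^{1/2}\le c_1\omega\sqrt{\mu(A)}$.*
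3. *A split with $\Delta^{1/2}\ge2c_1\omega\sqrt{\mu(A)}$ gives each child mass at least $c_2\mu(A)$.*

*Proof.* The oscillation of $f$ on $A$ is at most $sL\omega$. In case (a), replace $q(u'\mid z)$ by $q(u\mid z)$ on $A$. The $L^1$ change, relative to the new total mass, is at most $\nu(r)/q_H(u)$. Therefore
$$d_{\rm TV}(\mathbb P_A,\widetilde{\mathbb P})\le\nu(r)/q_H(u),\tag{7}$$
where under $\widetilde{\mathbb P}$ the vector $U$ is uniform on $R$ and independent of $Z$. Under $\widetilde{\mathbb P}$, the midpoint split of a longest side has $|\operatorname{Cov}(f,\mathbf 1_G)|\ge\lambda\omega/8$. Passing to $\mathbb P_A$ changes this by at most $C\eta\omega$. For all small $\eta$, (3) gives $\{\Delta/\mu(A)\}^{1/2}\ge\lambda\omega/8$.

In case (b), a longest side contains an interval of length at least $\omega/J$ on which $g_j$ is affine. Comparison with the uniform law gives $\operatorname{Var}_Af\ge\lambda^2\omega^2/(12L^2J^3)$. By (4), $\operatorname{Var}_Af\le sL\omega\,\Gamma(A)$. This proves part 1 and fixes $c_1$.

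For a split as in part 2, $\mathbb P_A$ is within total variation $\eta'$ of a law under which the split coordinate is independent of the remaining active coordinates. In case (a), (7) gives $\eta'=\eta$. In case (b), $\eta'=0$ for an inactive feature, and freezing the split coordinate in $q$ gives $\eta'\le C\nu(c_2)$ for a short side. Under that law, $|\operatorname{Cov}(f,\mathbf 1_G)|\le Lc_2\omega$. The last expression in (3) now gives $\Delta/\mu(A)\le C(c_2+\eta')\omega^2$. Take $\eta$ and $c_2$ small.

Part 3 follows from $\Delta/\mu(A)\le\pi(1-\pi)(sL\omega)^2$, after decreasing $c_2$. ∎

**Lemma A.6.** *Let $\mathrm{mtry}=p$. Let $A_0$ be a regular internal node of order less than $D$ and mass at least $\mu_0$. Constants here may depend on $D$ and $\mu_0$. Suppose $kh^2\ge C'a_n$ with $C'$ large enough. On $\mathcal E_n$, no split at or below $A_0$ uses an inactive feature. Every leaf below $A_0$, and its parent, has all active sides in $[ch,Ch]$ and mass in $[ck/n,Ck/n]$.*

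*Proof.* Write $A_0=R_0\times H$. For $R\subseteq R_0$, the bounded density ratio gives
$$c\operatorname{vol}(R)\le\mu(R\times H)\le L\operatorname{vol}(R).$$
In particular, all sides of $R_0$ lie in $[\mu_0/L,1]$.

We argue by induction down the tree. Since $k\ge C'a_n$, (5) shows that an internal node $A=R\times H$ has mass at least $k/(4n)$. Hence $\omega\ge ch$ and $\omega\sqrt{\mu(A)}\ge c\sqrt{kh^2/n}$. For large $C'$, Lemma A.2 and Lemma A.5(1) show that every empirically best split has $\Delta^{1/2}\ge2c_1\omega\sqrt{\mu(A)}$. By parts 2 and 3 of that lemma, it cuts an active side of length at least $c_2\omega$ and is balanced in mass. Both children keep the inactive part $H$, and their new sides are at least $c\omega$.

Thus the ratio of shortest to longest side in a child is at least the minimum of $c$ and the same ratio in its parent. It is bounded below throughout. A leaf has mass at most $Ck/n$ by (5), its parent has mass at least $k/(4n)$, and the two masses are comparable. Both volumes are therefore of order $h^s$, and all sides are of order $h$. ∎

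The bounded density ratio has a further consequence. For each such leaf $A=R\times H$ and each $y>0$,
$$\mathbb P_A\{U+[-y,y]^s\not\subseteq R\}\le Cy/h.\tag{8}$$

### A.6 Softmax weights as mixtures of rectangles

Fix the forest and the query. Let $I$ be a random subset of $\{1,\dots,B\}$ containing each index independently with probability $1-e^{-\alpha/B}$. Put $A_I=\bigcap_{b\in I}A_b(x)$, with $A_\emptyset$ the whole space. For a collection $\mathcal I$ of subsets, define
$$K_0=\mathbb E_I[\mathbf 1_{A_I};\,I\in\mathcal I],\qquad N=n\int K_0\,d\mu.$$

**Lemma A.7.** *We have $K=\mathbb E_I\mathbf 1_{A_I}$. If every $A_I$ has order less than $d$, then on $\mathcal E_n$,*
$$\Big|\sum_iK_0(X_i)\mathbf 1_G(X_i)-n\int_GK_0\,d\mu\Big|\le C\big(\sqrt{Nda_n}+da_n\big),\tag{9}$$
$$\Big|\sum_iK_0(X_i)\varphi(X_i)\xi_i\Big|\le C\Big\{da_n\sum_iK_0(X_i)\varphi(X_i)^2\Big\}^{1/2},\tag{10}$$
*for all $\mathcal I$, all rectangles $G$ of order at most one, and all affine functions $\varphi$ of one coordinate.*

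*Proof.* A point lies in $A_I$ exactly when $I$ omits every $b$ for which it is outside $A_b(x)$. Each omission has probability $e^{-\alpha/B}$, which proves the identity. For the bounds, apply (5) to $A_I\cap G$ and (6) to $A_I$, with $P_w=P_n$. Average over $I$ and use Jensen's inequality. ∎

### A.7 The local lasso

Write $\mathbb E_W$ for the $W$-weighted average. Let $T_j=(X_j-\mathbb E_WX_j)/\sigma_j$ and $\Sigma=\mathbb E_WTT^\top$. In the coordinates $\theta_j=\sigma_j\beta_j$, the penalty is $\tau\|\theta\|_1$.

**Lemma A.8.** *Suppose $Y=\mathrm{const}+T_S^\top\theta_S+e$ on the sample. Suppose also that $\Sigma_{SS}\succeq c_3I$, that $|\Sigma_{lj}|\le c_3/(4s)$ for $l\notin S$ and $j\in S$, and that $|\mathbb E_WT_je|\le\tau/2$ for all $j$, where $c_3,\tau>0$. Then the solution is unique, is supported in $S$, and satisfies $\|\widehat\theta_S-\theta_S\|_2\le3\sqrt s\,\tau/(2c_3)$.*

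*Proof.* The lasso restricted to $S$ satisfies $\Sigma_{SS}(\widehat\theta_S-\theta_S)=\mathbb E_WT_Se-\tau z$ with $\|z\|\le1$. This gives the error bound. Each inactive residual score is then at most $\tau/2+3\tau/8<\tau$, so the restricted fit solves the full problem. All solutions have the same fitted values, and hence the same scores. They therefore vanish off $S$, and they agree on $S$ because $\Sigma_{SS}$ is invertible. ∎

Now suppose that $N>0$ and that every $A_I$ has order less than $d$. Suppose that, for $I\in\mathcal I$, $A_I=R_I\times H$ with $R_I$ bounded and $q_H$ varying on $R_I$ by a factor of at most $\max(3,L^2)$. Let $\mathbb P_0$ be the law proportional to $K_0\,d\mu$. For $j\in S$ put
$$\rho_j^2=\mathbb E_0(X_j-x_j)^2,\qquad V_j=(X_j-x_j)/\rho_j.$$
Let $\Lambda\ge1$ bound $\|V\|$ on $\{K_0>0\}$. Define
$$\kappa=\sqrt{da_n/N},\qquad\delta=\sup_{j\in S,\ l\notin S,\ t}|\operatorname{Cov}_0(V_j,\mathbf 1\{X_l>t\})|,$$
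$$\zeta=\frac1N\sum_i(K-K_0)(X_i)\,(1+\|V(X_i)\|^2),\qquad\chi^2=\frac1N\sum_iK(X_i)f_{\rm res}(X_i)^2,$$
where $f_{\rm res}(x')=f(x')-f(x)-\beta(x)^\top(x'-x)$.

**Proposition A.9.** *There is $c_4>0$ such that the following hold on $\mathcal E_n$ whenever $\Lambda^2\kappa+\Lambda\delta+\zeta\le c_4$.*

1. *$\sigma_j\asymp\rho_j$ for $j\in S$, and $\Sigma$ meets the conditions of Lemma A.8 with a constant $c_3$. Also $|\mathbb E_W\xi|$ and all $|\mathbb E_WT_j\xi|$ are at most $C\kappa$.*
2. *If $\tau\ge C(\kappa+\chi)$, the fit is unique and supported in $S$, and*
$$\max_{j\in S}\rho_j|\widehat\beta_j(x)-\beta_j(x)|+|\widehat f(x)-f(x)|\le C'\tau.$$

*Proof.* *Population design.* The law $\mathbb P_0$ is a mixture of the laws $\mathbb P_{A_I}$. Under each of them, $\operatorname{Cov}(U)\succeq c\operatorname{diag}(|R_{I,j}|^2)$ and $|X_j-x_j|\le|R_{I,j}|$. The law of total covariance gives $\operatorname{Cov}_0(V)\succeq cI$.

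*Empirical design.* Let $\widehat{\mathbb P}_0$ be the sample law with weights proportional to $K_0(X_i)$. By (9), these weights sum to a number in $[N/2,2N]$, and
$$|\widehat{\mathbb P}_0(G)-\mathbb P_0(G)|\le C\kappa\quad\text{for all rectangles }G\text{ of order at most one}.\tag{11}$$
As in CCT, we integrate over thresholds, using $V_j=-\Lambda+\int_{-\Lambda}^\Lambda\mathbf 1\{V_j>t\}\,dt$. The second moments and covariances of $V$ change by at most $C\Lambda^2\kappa$. The covariances defining $\delta$ become at most $\delta'=\delta+C\Lambda\kappa$.

Let $X_l'$ be an inactive feature, not constant under $\widehat{\mathbb P}_0$, standardized under that law. Chebyshev's inequality gives
$$|\widehat{\operatorname{Cov}}_0(V_j,X_l')|\le\int|\widehat{\operatorname{Cov}}_0(V_j,\mathbf 1\{X_l'>t\})|\,dt\le\int\min(\delta',2\Lambda/t^2)\,dt\le C\sqrt{\Lambda\delta'}.$$
No moment assumption on $X_l$ is used.

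*The remaining weight.* Write $W=(1-\pi)\widehat{\mathbb P}_0+\pi\widehat{\mathbb P}_1$, where $\pi\widehat{\mathbb E}_1(1+\|V\|^2)\le2\zeta$. For small $c_4$, we obtain $\operatorname{Cov}_W(V)\succeq cI$ and $\mathbb E_WV_j^2\le3$. Thus $\sigma_j\asymp\rho_j$ and $\Sigma_{SS}\succeq c_3I$. The same holds with range scaling: there is then a single rectangle, and the range lies between the standard deviation and $|R_j|\le C\rho_j$.

For $l\notin S$ we have $\mathbb E_WT_l=0$ and $\mathbb E_WT_l^2\le1$. Hence
$$\mathbb E_WT_lV_j=(1-\pi)\widehat{\operatorname{Cov}}_0(T_l,V_j)+\pi\widehat{\mathbb E}_1[T_l(V_j-\widehat{\mathbb E}_0V_j)].$$
The first term is at most $C\sqrt{\Lambda\delta'}$ in absolute value. By Cauchy–Schwarz, the second is at most $C\sqrt\zeta$. So $|\Sigma_{lj}|\le c_3/(4s)$ for small $c_4$. The noise bounds follow from (10), applied to the full mixture $K$ with $\varphi=1$ and $\varphi=T_j$. This proves part 1.

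*The fit.* By Cauchy–Schwarz, $|\mathbb E_Wf_{\rm res}|$ and all $|\mathbb E_WT_jf_{\rm res}|$ are at most $\sqrt2\chi$. Lemma A.8 applies with $e=\xi+f_{\rm res}$. Finally,
$$\widehat f(x)-f(x)=\mathbb E_We-\sum_{j\in S}(\widehat\beta_j-\beta_j)\rho_j\,\mathbb E_WV_j,$$
and $|\mathbb E_WV_j|\le\sqrt3$. ∎

### A.8 Proof of Theorem 4.2

Condition (1) implies $\alpha\to\infty$ and $a_n\ll kh^2$ in every setting. Fix $\varepsilon>0$. We show that, outside probability $O(\varepsilon)+o(1)$, conclusion 1 and the hypothesis of Proposition A.9 hold, with
$$\rho_j\ge cr_n,\qquad\kappa^2+\chi^2\le Ce_n/N_n.\tag{12}$$
In this section $c$ and $C$ may depend on $\varepsilon$, and on $B$ when it is fixed. Given (12), condition (1) and the proposition yield conclusion 3. They also yield conclusion 2, because $\tau/r_n\to0$ and $|\beta_j(x)|\ge\lambda$ on $S$. The statement about clipping follows by bounded convergence.

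By Markov's inequality, we may assume that $\|u\|^2+n^{-1}\sum_i\|U_i\|^2\le C$. Then $n^{-1}\sum_if_{\rm res}(X_i)^2\le C$. Outside $\bigcup_bA_b(x)$ we have $K=e^{-\alpha}$. Whenever conclusion 1 holds, it follows that
$$\chi^2\le Cne^{-\alpha}/N.\tag{13}$$

**A common step for Settings I and III.** Take $q_0$ from Lemma A.3. Choose $r\le1/2$ with $\nu(r)<\min(\varepsilon,\eta_1q_0)$, where $\eta_1\le\eta$ is a small constant. By Lemmas A.3 and A.4, outside probability $O(\varepsilon)+o(1)$ the following hold:

- the point $u$ is $r$-interior;
- in tree $b$, the query lies in an internal node $A_{0,b}$ of depth $d_b<D$ whose active part is inside $Q(u,r)$;
- every node on the query's paths has $q_H(u)\ge q_0$.

All nodes on these paths at or below $A_{0,b}$ are then regular. Conclusion 1 follows because $A_b(x)\subseteq A_{0,b}$.

Let $\mathcal I$ contain only the full set $\{1,\dots,B\}$, and call $\bigcap_bA_b(x)=R\times H$ the *core*. For large $n$,
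$$N\ge n\mu(R\times H)/2,\qquad K-K_0\le Be^{-\alpha/B}.$$
We will check that the core also has $q_H(u)\ge q_0$. Its density ratio is then at most three, so $\rho_j\ge|R_j|/6$ and we may take $\Lambda=6$. By (7), $\delta$ is at most a numerical multiple of $\eta_1$. Fix $\eta_1$ so that $\Lambda\delta\le c_4/2$. It remains to establish this density bound, (12), and $\zeta\to0$.

**Setting I.** The set $\bigcap_bA_{0,b}$ is a cell of the common refinement of the trees stopped at depths $d_b$. This partition has at most $2^{BD}$ cells. Outside probability $2\varepsilon$, the query's cell has mass at least $\mu_0=\varepsilon2^{-BD}$ and satisfies $q_H(u)\ge q_0$. Lemma A.6 then applies to each $A_{0,b}$. The core therefore has this same inactive part $H$, and we may take $d=BD$.

By (8), outside a further probability $\varepsilon$ the core contains an active cube of radius $ch$ about $u$. Hence $\rho_j\ge ch$. Since $\mathbb P(Z\in H)\ge\mu_0$ and $q_H\ge q_0/2$ on this cube, $N\ge ck$. Together with (13), this proves (12).

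By Lemma A.6 and (5), $\bigcup_bA_b(x)$ contains at most $Ck$ observations, and $\|V\|\le C$ on it. Therefore
$$\zeta\le Ce^{-\alpha/B}+C\frac{ne^{-\alpha}}{kh^2}\to0.$$

**Setting III.** Here (1) gives $a_nt_n\ll nr_n^3\le kh^2$. We first bound the depth of the query's leaves.

Let $d'=D+\lceil C't_n\rceil$. Consider an internal node on the query's path, at or below $A_{0,b}$, with depth less than $d'$. By (5), its mass is at least $k/(4n)$. Thus $\omega\ge ch$ and $\omega\sqrt{\mu(A)}\gg\gamma_{d'}$. Suppose the coordinate of its longest side is offered, with ties between sides resolved by index. Lemmas A.2 and A.5 then show that the next node has mass at most $(1-c_2)\mu(A)$.

This can happen at most $C''t_n$ times, where $C''$ does not depend on $C'$. Given the sample, the query and the earlier draws, each such offer has probability at least $c_0$. Take $C'>2C''/c_0$. Since $t_n\to\infty$, a binomial tail bound shows that all $B$ leaves have depth less than $d'$, outside a further probability $o(1)$.

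Internal nodes of equal depth are disjoint and have counts above $k$. Each tree thus has at most $1+2d'n/k\le C/r_n$ nodes of depth at most $d'$. So the core is one of at most $(C/r_n)^B$ cells of the common refinement of the leaf partitions. Its finite endpoints lie among $C/r_n$ thresholds and faces of $\mathcal U$. These collections do not depend on the query, and each $U_j$ has density at most $L$. Using Lemma A.3 as well, we find that outside probability $3\varepsilon$,
$$\mu(R\times H)\ge cr_n^B,\qquad\min_j|R_j|\ge cr_n,\qquad q_H(u)\ge q_0.$$
Take $d=Bd'\le Ct_n$. Then (12) follows, and $\zeta\le Cne^{-\alpha/B}/(N_nr_n^2)\to0$.

**Setting II.** The root is regular, so on $\mathcal E_n$ Lemma A.6 applies to all trees at once. Every $A_b(x)$ has order zero and active part inside $Q(u,Ch)$. Conclusion 1 fails with probability at most $\nu(Ch)+o(1)$. Let $\mathcal I$ consist of all nonempty sets. Then $d=1$, $K-K_0\equiv e^{-\alpha}$, and $\delta=0$ by independence.

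Call a tree *close* if the query's leaf does not contain the active cube of radius $yr_n$ about $u$. By (8), the expected fraction of close trees is at most $Cy/m$. Choose $y$ small in terms of $\varepsilon$. By Markov's inequality, this fraction is at most $1/(4m)$ outside a set of queries of mass $\varepsilon$.

Let $\mathcal C$ be the event that $I$ contains no close tree. Since $B(1-e^{-\alpha/B})\le m$, we have $\mathbb P_I(\mathcal C)\ge3/4$. On the cube, $K_0\ge3/4-e^{-\alpha}\ge1/3$. Also $K_0$ vanishes when $U\notin Q(u,Ch)$. Hence
$$ck/m^s\le N\le Ck.\tag{14}$$
This step used only $\alpha\ge1$ and $a_n\ll kh^2$.

Given $\mathcal C$, the set $I$ is distributed as an unconditioned copy with its close trees deleted. Deleting trees enlarges $A_I$. Therefore
$$\mathbb E_I[\mu(A_I);\,\mathcal C,\ I\ne\emptyset]\ge\tfrac34\,\mathbb E_I\mu(A_I)-e^{-\alpha}=\frac{3N}{4n}-\frac{e^{-\alpha}}4\ge\frac N{2n},$$
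where the last step uses $ne^{-\alpha}\ll N$. At least half of the mixture $\mathbb P_0$ thus comes from rectangles containing the cube. It follows that $\rho_j\ge cr_n$ and $\Lambda\le Cm$.

With (13) and (14), this proves (12). Finally, $\Lambda^2\kappa=o(m^2r_n)=o(mh)=o(1)$ and $\zeta\le Cne^{-\alpha}/(N_nr_n^2)\to0$. ∎

**Remark A.10** (*Smaller neighborhoods*). CCT also obtain purity, no false positives and a prediction bound for hard attention once $\ell\ge Cp\log n$. These conclusions extend to (A1)–(A3). Suppose $k=o(n)$ and $\ell\ge Cpa_n$, and take $\tau=C'\sqrt{pa_n/N_A}$, with $C,C'$ large. The common step applies, and its core is a node on the query's path. By (5), $N\asymp N_A\ge\ell$. Proposition A.9, with $d=p$ and $\zeta=\chi=0$, gives $\operatorname{supp}\widehat\beta(x)\subseteq S$ and $|\widehat f(x)-f(x)|=O(\tau)$ with probability tending to one.

### A.9 Proof of Theorem 4.3

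Work on $\mathcal E_n$. The condition on $k$ makes $kh^2/a_n$ as large a constant as needed. By Lemma A.6, every neighborhood has order zero and sides of order $h$, and by (5), $N_A\asymp N\asymp k$. The hypothesis of Proposition A.9 holds for every query, with $K_0=K$, $d=1$, $\Lambda\le C$ and $\delta=\zeta=0$.

There are at most $sJ$ breakpoints, so the queries that are not $Ch$-interior have mass $O(h)$. For all other queries $\chi=0$. For these, the proposition gives support in $S$, prediction error at most $C\tau$, and slope error at most $C\tau/h$. The last quantity is below $\lambda$ when $C_0$ is large.

Now take an arbitrary query. Let $\theta_S$ and $e_0$ be the coefficients and residual of the least squares fit of $f$ on $(1,T_S)$ under $W$. Then $\|\theta_S\|\le Ch$ and $\mathbb E_WT_Se_0=0$. For $l\notin S$ and $j\in S$, independence and (11) give
$$|\operatorname{Cov}_W(\mathbf 1\{T_l>t\},\mathbf 1\{X_j>t'\})|\le C\kappa\quad\text{for all }t,t'.$$
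The column $T_l$ has range at most one on the selected points. Integrate over $t$ in this range, and over $t'$ against $dg_j(t')$ or $dt'/\sigma_j$. This gives $|\mathbb E_WT_lf|\le Ch\kappa$ and $|\Sigma_{lj}|\le C\kappa$, so $|\mathbb E_WT_le_0|\le C\kappa$.

Lemma A.8 now applies with $e=e_0+\xi$. The support is in $S$, and $\|\widehat\theta_S\|\le C(h+\tau)$. Since $|T_j(x)|\le1$ and $|\mathbb E_WY-f(x)|\le C(h+\kappa)$, the prediction error is at most $C(h+\tau)\le C'h$. Integrating over the two groups of queries gives $C(\tau^2+h^3)$, with $\tau^2\asymp a_n/k$. ∎

### A.10 Proof of Theorem 4.4

The model satisfies (A1)–(A4), and $\beta_j(x)=\operatorname{sgn}u_j$ on $S$. The optimality conditions imply that every solution satisfies
$$\widehat\beta^\top\operatorname{Cov}_W(X,Y)=\operatorname{Var}_W(X^\top\widehat\beta)+\tau\sum_j\sigma_j|\widehat\beta_j|\ge0.\tag{15}$$

**Part 1.** Use the decomposition of Setting II. Outside a set of queries of arbitrarily small mass, (14) holds, so $\kappa=o(h)$. By (9), $\widehat N=\sum_iK_0(X_i)\asymp N$. Thus
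$$W=(1-\pi)\widehat{\mathbb P}_0+\pi P_n,\qquad\pi=\frac{ne^{-\alpha}}{ne^{-\alpha}+\widehat N}\gg h^2.$$
Under $\widehat{\mathbb P}_0$, $U$ lies within $Ch$ of $u$. By (10),
$$\widehat{\mathbb E}_0U_j=u_j+o(1),\qquad\widehat{\mathbb E}_0Y=F(u)+o(1),\qquad\widehat{\operatorname{Cov}}_0(U_j,Y)=O(h^2).$$
Under $P_n$, the means of $U_j$ and $Y$ tend to $0$ and $s/4$. The law of total covariance gives
$$\operatorname{Cov}_W(U_j,Y)=\pi\operatorname{Cov}_{P_n}(U_j,Y)+\pi(1-\pi)\{u_j(F(u)-s/4)+o_P(1)\}.$$

The event $F(u)<s/4$ has probability $1/2$. The signs of the $u_j$ are independent of their magnitudes and of the sample. So with probability at least $2^{-s-1}$, this event occurs together with $u_j\operatorname{Cov}_{P_n}(U_j,Y)\le0$ for all $j$. Outside a further probability $o(1)$, we then have $u_j\operatorname{Cov}_W(U_j,Y)<0$ for all $j\in S$. A solution with the correct signs would contradict (15).

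If also $ne^{-\alpha}\ll k/m^s$, then $\pi\to0$ in probability. The weight outside the query's piece is at most $\pi$ when $u$ is $Ch$-interior. Moreover $\operatorname{Cov}_{P_n}(U_j,Y)=o_P(1)$ by symmetry, so this term can be absorbed into the braces. The event $F(u)<s/4$ then suffices.

**Part 2.** Lemma A.6 and Proposition A.9(1) give $N_A\asymp k$, $\Sigma_{SS}\succeq c_3I$, and $|\mathbb E_WT_jY|\le Ch$ for $j\in S$. A solution with the correct signs is nonzero and equals the lasso restricted to $S$. By (15), that restricted fit has $\|\widehat\theta_S\|\le Ch$, and it is nonzero only if $\tau\le Ch$. This proves the assertion for large penalties, after increasing $C$.

Since $\xi^2=1$ and $|\mathbb E_W\xi|\le C\kappa$, the residual $e$ of the restricted fit satisfies $\mathbb E_We^2=1+o(1)$. On $\mathcal E_n$, no inactive split is empirically best, so the tree equals the one grown from $(U_i,Y_i)_{i\le n}$ alone. Define the neighborhood and $e$ using that tree. They are then independent of the $Z_i$.

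Conditionally on them, for $l\notin S$,
$$\mathbb E_WT_le=(\mathbb E_We^2)^{1/2}\,G_l/\|\widetilde Z_l\|_2.$$
Here the $G_l$ are independent standard normals, and $\widetilde Z_l$ is the centered column on the neighborhood. With probability tending to one, $\max_lG_l\ge\sqrt{\log p}$. Since $\log p=o(k)$, also $\max_l\|\widetilde Z_l\|_2\le2\sqrt{N_A}$ with probability tending to one. Optimality for the full problem therefore requires $\tau\ge c\sqrt{\log p/k}$. As $p\ge n$, we have $\log p\ge a_n/2$, which completes the proof. ∎

### A.11 Scope and limitations

As in CCT, the number of active features is bounded and all pieces share one support. We treat the noise level as a constant. A growing number of trees is covered only under (A4) with $\mathrm{mtry}=p$. The conditions for random feature subsets worsen with $B$, and we do not claim that they are sharp.

Theorem 4.4 shows that both ends of the penalty window are needed above the leaf size threshold in (2). It does not rule out sign recovery with smaller leaves. We prove no matching lower bound for the risk rate in Theorem 4.3. Cross-validated tuning and blending with a global model are not analyzed.
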